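# The Price of Convexity in Generalized Regression: An Optimal Mixture of Support Vector Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurate linear regression with a fixed convex error can be when the noise distribution is unknown. The *price* of an error is the factor by which it inflates the sample size, relative to the known-noise rate given by the Hellinger modulus. Consider $n$ observations, $d$ factors, and a noise class containing all log-concave laws as well as heavy-tailed and multimodal ones. The smallest price of a convex law-invariant error is shown to be of exact order $\log(n/d)$. It is attained by an explicit mixture of the deviations of $\nu$-*Support Vector Regression* (SVR), essentially $\int\sqrt{F(1-F)}$, whose minimization is one linear program. Every expected convex loss, and $\nu$-SVR with any fixed $\nu$, has a price of order $n/d$, the largest possible. A nonconvex estimator has bounded price when $d\ge\log n$. Finally, for a single factor, the lower bound persists up to a factor $\log\log n$ for unimodal noise with tails no heavier than Cauchy.

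## 1 Introduction

*Generalized regression* minimizes a convex functional of the residual, called an *error*. The *Risk Quadrangle* (RQ) theory [Rockafellar and Uryasev, 2013] admits errors that are not expected losses. An important example is $\nu$-SVR [Schölkopf et al., 2000]. Malandii and Uryasev [2022] treat it as minimization of the Conditional Value-at-Risk (CVaR) norm and prove its equivalence to $\varepsilon$-SVR with $\varepsilon$ a quantile of the absolute residual. Thus, a single convex error can adjust its own loss to the noise.

How far can this adjustment go? When the noise is independent of the factors, the true slope minimizes the population objective for any law-invariant error (cf. [Rockafellar and Royset, 2015]). Errors then differ in accuracy, and the differences are large. The best rate is $\sqrt{d/n}$ for Gaussian or Cauchy noise, but $d/n$ for uniform noise. It is natural to ask whether one error serves all these laws.

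Earlier work adapts to the noise by selecting the criterion from the data. Bickel [1982] estimates the score function, Feng et al. [2024] learn a convex loss, and Kao et al. [2024] select the exponent of an $\mathcal L^p$ loss. For symmetric log-concave noise and its mixtures, the known-noise rate is reached up to logarithmic factors by Compton and Valiant [2025] for location and by Compton and Schramm [2026] for regression. Wang and Gao [2026] remove the logarithms for symmetric log-concave location by combining averages of symmetric quantiles with data-dependent weights. These results do not say what a fixed convex error can achieve.

**Contribution.** We answer this question up to constant factors. Let $\mathcal D_\alpha$ be the deviation of $\nu$-SVR with $\nu=1-\alpha$, and define
$$
\mathcal D_*(Z)=\int_0^1\frac{\mathcal D_\alpha(Z)}{(1-\alpha^2)^{3/2}}\,d\alpha=\int_{\mathbb R}\sqrt{F_Z(z)\big(1-F_Z(z)\big)}\,dz. \tag{1}
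$$
Regression with $\mathcal D_*$ has no tuning parameter and needs neither symmetry nor moments of the noise. With $n$ observations, it attains the known-noise rate for $n/(C\log n)$ observations. Capping the weights in (1) improves $\log n$ to $\log(n/d)$ (Theorem 4.1).

We then prove that no convex error does better, even one designed for the given $n$ and $d$. Expected losses and individual SVRs do far worse (Theorem 4.2). Hence the generality of the RQ axioms has a precise statistical value: it lowers the price from $n/d$ to $\log(n/d)$. A different argument gives almost the same lower bound for smooth unimodal noise (Theorem 4.3).

Several ingredients are known. Mixtures such as (1) are rank dispersions in the sense of Jaeckel [1972], and adding normalized scores to protect worst-case efficiency goes back to Gastwirth [1966]. The last integral in (1) is familiar from optimal transport [Bobkov and Ledoux, 2019]. Wang and Gao [2026] relate the Hellinger distance to dyadic quantiles, and Lemma 2.1 is a relation of that kind. The upper bound also uses the small-ball method [Koltchinskii and Mendelson, 2015].

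**Outline.** Section 2 formulates the problem. Section 3 constructs the mixtures. Section 4 states the main results, and Section 5 concludes. Proofs are in the Appendices.

## 2 Problem Formulation

### 2.1 Regression as Deviation Minimization

We observe $n\ge2d$ independent pairs $(X_i,Y_i)$ with
$$
Y_i=\langle w^*,X_i\rangle+\xi_i,\qquad w^*\in\mathbb R^d .
$$
The noise $\xi_i$ is independent of $X_i$ and has an unknown density $f$ with distribution function $F$. It need not be centered, so it absorbs the intercept. The $X_i$ are identically distributed, with mean zero, identity covariance, and sub-Gaussian norm at most $K$. Denote by $\mathbf X$ the matrix with rows $X_i^\top$. Norms of vectors are Euclidean unless indicated otherwise.

Minimizing an error $\mathcal E$ over the intercept gives its *deviation* $\mathcal D(Z)=\min_c\mathcal E(Z-c)$. The estimated slope is therefore
$$
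\hat w\in\operatorname*{argmin}_w\ \mathcal D(Y-\mathbf Xw), \tag{2}
$$
where a vector in $\mathbb R^n$ is read as a random variable with $n$ equally likely outcomes.

**Definition 2.1 (Sample Deviation).** A *sample deviation* is a convex function $\mathcal D:\mathbb R^n\to[0,\infty)$ with $\mathcal D(0)=0$ that is invariant under permutations and under addition of constant vectors, and is unbounded on the ray through each nonconstant vector.

Every finite law-invariant regular error gives a sample deviation. So does every *expected loss* $\mathbb E[\ell(Z)]$, where $\ell:\mathbb R\to[0,\infty)$ is convex, $\ell(0)=0$, and $\ell(z)\to\infty$ as $|z|\to\infty$. This includes the Vapnik error of $\varepsilon$-SVR.

### 2.2 The Benchmark

**Definition 2.2 (Hellinger Modulus, cf. [Donoho and Liu, 1991]).** Put
$$
H_f^2(\rho)=\frac12\int\Big(\sqrt{f(z+\rho)}-\sqrt{f(z)}\Big)^2dz,\qquad \omega_f(t)=\sup\{\rho\ge0\mid H_f^2(\rho)\le t\}.
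$$

The modulus at a level of order $d/n$ is the standard benchmark for estimators that know $f$. See [Compton and Schramm, 2026, Theorem 1.8] for the corresponding lower bound, which our proofs do not use.

**Definition 2.3 (Price).** Let the factors be standard Gaussian. The *price* of an estimator on a class of densities is the infimum of all $P$ such that
$$
\mathbb P\big(\|\hat w-w^*\|\le\omega_f(Pd/n)\big)\ge 3/4
$$
for every $w^*$ and every $f$ in the class.

An estimator with price $P$ attains the benchmark for $n/P$ observations. The price never exceeds $n/d$, because $\omega_f(1)=\infty$.

### 2.3 Noise Classes

For $k\ge1$, define the *blocks*
$$
B_{-k}=\{2^{-k-1}\le F\le2^{-k}\},\qquad B_k=\{2^{-k-1}\le 1-F\le2^{-k}\}.
$$
The block $B_j$ has probability $p_j=2^{-|j|-1}$ and conditional density $f_j=f/p_j$. The number $m_j=\int_{B_j}f_j^2$ is the reciprocal of its effective width.

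**Definition 2.4 (Blockwise Regular Noise).** For $\gamma\ge1$, the class $\mathfrak F_\gamma$ consists of the densities such that $\sqrt f$ is locally absolutely continuous on $\{0<F<1\}$ and
$$
\int_{B_j}\frac{(f_j')^2}{f_j}\le\gamma^2m_j^2\qquad\text{for all }j,
$$
with $0/0=0$. The class $\mathfrak U$ consists of the densities for which $f^{-1/2}$ is convex.

The condition is scale-free and allows jumps and poles at the ends of the support. Members of $\mathfrak U$ are unimodal. They include all log-concave laws and all Student laws with at least one degree of freedom.

**Lemma 2.1 (Properties of the Noise).** *Let $f\in\mathfrak F_\gamma$, $\rho>0$, and $\theta_j=\min\{1,\rho m_j\}$. Then*

*(i) each $B_j$ contains an interval of probability $p_j/(4\gamma^2)$ and length at most $1/m_j$;*

*(ii) $H_f^2(\rho)\le C\gamma^2\sum_jp_j\theta_j^2$ for an absolute constant $C$.*

*Moreover, suppose that a density is positive and locally absolutely continuous on $\{0<F<1\}$ and satisfies the condition $\min\{F,1-F\}|f'|\le\Gamma f^2$ of Csörgő and Révész [1978], with $\Gamma\ge1$. Then it belongs to $\mathfrak F_\gamma$ with $\gamma=\Gamma e^{\Gamma/2}$. In particular, $\mathfrak U\subset\mathfrak F_6$.*

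*Proof.* See Appendix A.2.

## 3 Mixtures of SVR Deviations

Let $q_u(Z)$ be the $u$-quantile and $\tau=(1-\alpha)/2$. The deviation of the CVaR Norm Quadrangle [Mafusalov and Uryasev, 2016], which $\nu$-SVR minimizes [Malandii and Uryasev, 2022], is
$$
\mathcal D_\alpha(Z)=\int_{1-\tau}^1q_u(Z)\,du-\int_0^\tau q_u(Z)\,du=\int_{\mathbb R}\min\{F_Z,1-F_Z,\tau\}\,dz .
$$

**Definition 3.1 (Mixed SVR Deviation).** Let $\kappa\ge0$ be nonzero and nonincreasing on $(0,1/2]$, with $\int_0^{1/2}\tau\kappa(\tau)\,d\tau<\infty$. Set $\kappa(\tau)=\kappa(1/2)$ for $\tau>1/2$. Define
$$
\mathcal D^\kappa(Z)=\int_0^{1/2}\mathcal D_{1-2\tau}(Z)\,\kappa(\tau)\,d\tau .
$$

By Fubini's theorem, $\mathcal D^\kappa(Z)=\int h(F_Z)\,dz$, where $h(0)=h(1)=0$ and $-h''(u)=\kappa(\min\{u,1-u\})$. For $z\in\mathbb R^n$ with ordered coordinates $z_{(i)}$, summation by parts gives
$$
\mathcal D^\kappa(z)=\sum_ia_iz_{(i)}=\max_{\pi}\sum_ia_{\pi(i)}z_i,\qquad a_i=h\Big(\frac{i-1}n\Big)-h\Big(\frac in\Big), \tag{3}
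$$
where the maximum is over permutations. The *scores* $a_i$ sum to zero. Taking second differences of $h$, and applying Jensen's inequality, gives
$$
a_{i+1}-a_i\ge\frac1{n^2}\,\kappa\Big(\frac{\min\{i,n-i\}+1}{n}\Big),\qquad n\|a\|^2\le2\int_0^{1/2}\Big(\int_u^{1/2}\kappa\Big)^2du. \tag{4}
$$
Up to a linear term, (3) is a nonnegative combination of the sums of the $k$ largest coordinates. Hence (2) is a linear program of polynomial size.

The weight $\kappa_*(\tau)=\frac14(\tau(1-\tau))^{-3/2}$ gives $h(u)=\sqrt{u(1-u)}$, which proves the identity in (1). The deviation $\mathcal D_*$ is generated, for instance, by the error $\mathcal D_*(Z)+|\mathbb EZ|$. We write $\mathcal D_*^{\rm cap}$ for the deviation with the capped weight $\kappa_*(\max\{\tau,d/n\})$.

## 4 Accuracy of Generalized Regression

### 4.1 One Deviation for All Noise Laws

**Theorem 4.1 (Upper Bounds).** *Let $f\in\mathfrak F_\gamma$, $\delta\in(0,1/2]$, and $t=(d+\log(1/\delta))/n$. There is $C=C(\gamma,K)$ such that each of the following bounds holds with probability at least $1-\delta$.*

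*(i) Problem (2) with $\mathcal D_*$ has solutions, and all of them satisfy*
$$
\|\hat w-w^*\|\le\omega_f(Ct\log n).
$$
*For $\mathcal D_*^{\rm cap}$, the same holds with $\log(n/d)$ in place of $\log n$.*

*(ii) For a suitable deterministic weight $\kappa$ depending on $f$, all solutions of (2) with $\mathcal D^\kappa$ satisfy $\|\hat w-w^*\|\le\omega_f(Ct)$.*

*(iii) There is an estimator $\tilde w$, not depending on $f$, $\gamma$, $K$, or $\delta$, with $\|\tilde w-w^*\|\le\omega_f\big(C(t+n^{-1}\log n)\big)$.*

*Proof.* See Appendix A.3.

By (ii), the benchmark is attained by a convex error when the noise is known. By (iii), it is attained without that knowledge when $d\ge\log n$, by an estimator that is not of the form (2). Table 1 illustrates (i).

| Noise | Order of $\omega_f(t)$ as $t\to0$ | Bound for $\mathcal D_*$ |
|---|---|---|
| Gaussian, Laplace, Cauchy | $t^{1/2}$ | $(d\log n/n)^{1/2}$ |
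| Semicircle | $t^{2/3}$ | $(d\log n/n)^{2/3}$ |
| Uniform, exponential | $t$ | $d\log n/n$ |
| Arcsine | $t^2$ | $(d\log n/n)^2$ |

*Table 1: Rates attained by the same linear program, for fixed $\delta$ and $d\log n=o(n)$.*

### 4.2 Optimality among Convex Errors

**Theorem 4.2 (Lower Bound).** *There are absolute constants $\gamma_0,c,C>0$ with the following property. Let the factors be standard Gaussian, let $n\ge Cd$, and let $\mathcal D$ be any sample deviation.*

*(i) For some $f\in\mathfrak F_{\gamma_0}$, with probability at least $1/2$, every solution of (2) satisfies*
$$
\|\hat w-w^*\|>\omega_f\Big(c\,\frac dn\log\frac nd\Big).
$$

*(ii) If $\mathcal D$ comes from an expected loss, or $\mathcal D=\mathcal D_\alpha$ for some $\alpha\in[0,1)$, the same statement holds with $\omega_f(c)$ on the right.*

*Proof.* See Appendix A.4.

Theorems 4.1 and 4.2 together give the main result.

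**Corollary (Price of Convexity).** *Let $\gamma\ge\gamma_0$ and $n\ge Cd$. Up to factors depending only on $\gamma$, the smallest price of a sample deviation on $\mathfrak F_\gamma$ is $\log(n/d)$, and $\mathcal D_*^{\rm cap}$ attains it. Every expected loss and every $\mathcal D_\alpha$ has a price of order $n/d$.*

### 4.3 Unimodal Noise

The densities constructed for Theorem 4.2 consist of separated clusters. The next result shows that the obstruction does not depend on multimodality.

**Theorem 4.3 (Lower Bound for Unimodal Noise).** *There are absolute constants $c,n_0>0$ with the following property. Let $d=1$, let the factor be standard Gaussian, and let $n\ge n_0$. For every sample deviation there is a smooth positive $f\in\mathfrak U$ such that, with probability at least $1/3$, every solution of (2) satisfies*
$$
|\hat w-w^*|>\omega_f\Big(\frac{c\log n}{n\log\log n}\Big).
$$

*Proof.* See Appendix A.5.

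## 5 Conclusion

This paper identified the best worst-case accuracy of linear regression with a convex error. A fixed mixture of SVR deviations loses a factor $\log(n/d)$ in sample size, and no convex law-invariant error improves this order. Expected losses cannot approach it.

The lower bounds are minimax statements: the unfavorable density depends on $n$, $d$, and the error. They do not cover errors selected from the data, such as SVR with a cross-validated $\nu$. Two questions remain open. On $\mathfrak U$ the bounds differ by a factor $\log\log n$, and for log-concave noise alone only the upper bound is proved here.

## A Appendices

### A.1 Theoretical Background

The symbols $c,C$ denote positive constants that may change between lines. They depend only on $\gamma$ and $K$ in Appendix A.3 and are absolute elsewhere. We use four standard facts.

**(F1)** For a fixed $k$-dimensional subspace $\mathcal A\subset\mathbb R^n$, with probability at least $1-\delta/2$,
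$$
\|\mathbf X^\top a\|\le CK\|a\|\sqrt{d+k+\log(1/\delta)}\qquad\text{for all }a\in\mathcal A .
$$
This follows from the sub-Gaussian tail of $a^\top\mathbf Xv$ and nets on the two unit spheres [Vershynin, 2018, Section 4.4].

**(F2)** Let $Z_1,\dots,Z_N$ be i.i.d. in $\mathbb R^k$ and let $g$ be a fixed square-integrable function. With the supremum over half-spaces $A$,
$$
\mathbb E\sup_A\Big|\sum_i\big(g(Z_i)1_A(Z_i)-\mathbb E[g(Z_1)1_A(Z_1)]\big)\Big|\le C\sqrt{Nk\,\mathbb Eg(Z_1)^2}
$$
[van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1].

**(F3)** A finite convex function is differentiable almost everywhere. For any point $z$ and any $\epsilon>0$, all subgradients at points sufficiently close to $z$ lie within $\epsilon$ of the subdifferential at $z$ [Rockafellar, 1970, Theorem 25.5 and Corollary 24.5.1].

**(F4)** Let $\mathcal D$ be a sample deviation and $\psi\in\partial\mathcal D(z)$. Then $\sum_i\psi_i=0$, and $z_i<z_{i'}$ implies $\psi_i\le\psi_{i'}$. This follows by applying the subgradient inequality to constant shifts and to transpositions.

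### A.2 Proof of Lemma 2.1

Suppose that an interval $[z,z']\subset B_j$ has conditional probability $s$. The Cauchy–Schwarz inequality gives $|f_j(z)-f_j(z')|\le\gamma m_j\sqrt s$. Since $m_j$ is an average of the continuous function $f_j$, we have $f_j(z_0)=m_j$ for some $z_0\in B_j$. Hence $f_j\le(1+\gamma)m_j$ on $B_j$. Also, $f_j\ge m_j/2$ on an interval adjacent to $z_0$ with conditional probability $1/(4\gamma^2)$. This proves (i).

For (ii), fix $k$ and call a block *wide* if $\theta_j<1$ and $|j|\le k$. Let $\chi$ be affine between consecutive cut levels $2^{-i}$, $1-2^{-i}$. Set $\chi=1$ at a cut level if both adjacent blocks are wide, and $\chi=0$ at the other cut levels.

The function $G=\chi(F)\sqrt f$ is absolutely continuous and vanishes outside the wide blocks. It equals $\sqrt f$ except on blocks that are not wide and their neighbors. Therefore,
$$
\|\sqrt f-G\|_2^2\le4\sum_{j\text{ not wide}}p_j .
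$$
On a wide block $|\chi'|\le1/p_j$, so
$$
\int_{B_j}(G')^2\le\frac{p_j}2\int_{B_j}\frac{(f_j')^2}{f_j}+2p_j\int_{B_j}f_j^3\le C\gamma^2p_jm_j^2 .
$$
Now use $\|\sqrt{f(\cdot+\rho)}-\sqrt f\|_2\le2\|\sqrt f-G\|_2+\rho\|G'\|_2$ and let $k\to\infty$.

Under the Csörgő–Révész condition, $|f'/f|\le\Gamma f_j$ on $B_j$. Thus $\log f$ varies by at most $\Gamma$ on $B_j$, and
$$
\int_{B_j}(f_j')^2/f_j\le\Gamma^2\int_{B_j} f_j^3\le\Gamma^2e^\Gamma m_j^2 .
$$

Finally, let $f\in\mathfrak U$ have quantile function $q$, and put $I=f\circ q$. Then
$$
I'=(f'/f)\circ q,\qquad(\sqrt I)'=-(f^{-1/2})'\circ q. \tag{5}
$$
So $\sqrt I$ is concave and nonnegative on $(0,1)$, which implies $|I'(u)|\le2I(u)/\min\{u,1-u\}$. This is the Csörgő–Révész condition with $\Gamma=2$. ∎

### A.3 Proof of Theorem 4.1

Steps 1 and 2 hold for any $t\ge(d+\log(1/\delta))/n$. Fix $\rho>0$. For a large constant $C_1$, put
$$
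\mathcal J=\{j\mid p_j\theta_j\ge C_1t\},\qquad V=\sum_{j\in\mathcal J}p_j\theta_j^2,\qquad G_\kappa=\sum_{j\in\mathcal J}\kappa(5p_j)\,p_j^2\theta_j .
$$
For $j\notin\mathcal J$ we have $p_j\theta_j^2\le\min\{p_j,(C_1t)^2/p_j\}$, and these terms sum to at most $8C_1t$. Lemma 2.1 gives
$$
V\ge cH_f^2(\rho)-8C_1t. \tag{6}
$$

*Step 1: close pairs with different scores.* Let $j\in\mathcal J$. By Chernoff's inequality, the following hold with probability at least $1-2e^{-cnp_j}$:

- the interval from Lemma 2.1(i) contains $N\ge np_j/(8\gamma^2)$ noise values;
- $B_j$ and the tail beyond it contain at most $4np_j$ noise values.

Put $s=\lfloor N\theta_j/16\rfloor$. For large $C_1$, we have $s\ge N\theta_j/32\ge1$. From the $N$ ordered values form $\lfloor N/(2s)\rfloor\ge N/(4s)$ consecutive groups of size $2s$. Their ranges sum to at most $1/m_j$. Hence at least half of the groups have range at most $8s/(Nm_j)\le\rho/2$.

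Within each such group, pair the observations whose ranks differ by $s$. Let $\psi_i$ be the score of the rank of $\xi_i$. By (4), we obtain at least $N/8$ disjoint pairs $(i,i')$ with
$$
0\le\xi_{i'}-\xi_i\le\rho/2,\qquad\psi_{i'}-\psi_i\ge s\,\kappa(5p_j)/n^2 .
$$
The pairs depend only on $\xi$, and pairs from different blocks are disjoint.

*Step 2: growth of the deviation.* Condition on $\xi$. The differences $X_{i'}-X_i$ are independent and symmetric, with covariance twice the identity. The Paley–Zygmund inequality gives $\mathbb P(\langle X_{i'}-X_i,v\rangle\ge\rho)\ge2c_0$ whenever $\|v\|=\rho$, where $c_0=c_0(K)>0$.

Apply (F2) with $g=1$ and the bounded differences inequality. With probability at least $1-e^{-cnp_j}$, for every $v$ with $\|v\|=\rho$, at least a fraction $c_0$ of the pairs in block $j$ satisfy $\langle X_{i'}-X_i,v\rangle\ge\rho$. The $p_j$ are dyadic and $np_j\ge C_1nt$, so all failure probabilities in Steps 1 and 2 sum to at most $\delta/2$.

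For such a pair, the residual $z=\xi-\mathbf Xv$ has $z_i-z_{i'}\ge\rho/2$. Exchanging the two scores increases $\langle\psi,z\rangle$ by $(\psi_{i'}-\psi_i)(z_i-z_{i'})$. Make all these exchanges and use (3):
$$
\mathcal D^\kappa(\xi-\mathbf Xv)-\mathcal D^\kappa(\xi)\ge\rho\big(cG_\kappa-\|\mathbf X^\top\psi\|\big).
$$
The vector $\psi$ is independent of $\mathbf X$, so (F1) applies to it. By convexity, the bound extends along rays. Thus, with probability at least $1-\delta$,
$$
\mathcal D^\kappa(\xi-\mathbf Xv)-\mathcal D^\kappa(\xi)\ge\|v\|\big(cG_\kappa-C\|a\|\sqrt{nt}\big)\qquad\text{for all }\|v\|\ge\rho. \tag{7}
$$
If the bracket is positive, solutions of (2) exist and lie within $\rho$ of $w^*$.

*Step 3: proof of (i).* For $\mathcal D_*$, we have $a_1^2=a_n^2\le1/n$. Jensen's inequality for the other scores gives
$$
n\|a\|^2\le2+\int_{1/n}^{1-1/n}\frac{du}{4u(1-u)}\le CL,\qquad L=\log n .
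$$
For $\mathcal D_*^{\rm cap}$, we have $\int_u^{1/2}\kappa\le C\max\{u,d/n\}^{-1/2}$, so (4) gives $n\|a\|^2\le CL$ with $L=\log(n/d)$. In both cases $\kappa(5p_j)\ge cp_j^{-3/2}$ on $\mathcal J$. Hence
$$
G_\kappa\ge c\sum_{j\in\mathcal J}\sqrt{p_j}\,\theta_j\ge c\sqrt V .
$$
Take $\rho=\omega_f(C_2tL)$ with $C_2$ large. If $\rho=\infty$, the bound is trivial, and solutions exist because the objective is polyhedral and nonnegative. Otherwise $H_f^2(\rho)=C_2tL$ by continuity. Then (6) gives $V\ge cC_2tL$, and the bracket in (7) is positive.

*Step 4: proof of (ii).* Take $\rho=\omega_f(C_2t)$, which we may assume finite. Then $V\ge cC_2t$. On $(0,1/2]$ define
$$
\kappa(\tau)=\sum_{j\in\mathcal J}\frac{\theta_j}{p_j}\,1\{\tau\le5p_j\}.
$$
We have $G_\kappa\ge V$. Since $\min\{p_j,p_k\}=\sqrt{p_jp_k}\,2^{-||j|-|k||/2}$, inequality (4) gives
$$
n\|a\|^2\le C\sum_{j,k\in\mathcal J}\theta_j\theta_k\min\{p_j,p_k\}\le CV .
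$$
Consequently, for large $C_2$, the bracket in (7) is at least $c\|a\|\sqrt{C_2nt}$.

*Step 5: proof of (iii).* Replace $t$ by $t+n^{-1}\log n$ and $\delta$ by $\delta/2$. Let $\mathcal A$ be the span of the score vectors of the weights $1\{\tau\le5\cdot2^{-k-1}\}$, $1\le k\le\log_2n$. It contains the score vector $a$ of Step 4.

Let $R_i(w)$ be the rank of the $i$-th coordinate of $Y-\mathbf Xw$, with ties broken by index. In the spirit of Jurečková [1971], let $\tilde w$ minimize
$$
Q(w)=\max_{a'\in\mathcal A,\ \|a'\|=1}\Big\|\sum_ia'_{R_i(w)}X_i\Big\| .
$$
The minimum is attained because $Q$ takes finitely many values. Conditioning on $\xi$ and using (F1) gives $Q(w^*)\le C\sqrt{nt}$.

The vector $(a_{R_i(w)})_i$ is a subgradient of $\mathcal D^\kappa$ at $Y-\mathbf Xw$. If $\|w-w^*\|\ge\rho$, the subgradient inequality, (7), and Step 4 give $Q(w)\ge c\sqrt{C_2nt}>Q(w^*)$. Hence $\|\tilde w-w^*\|<\rho$. ∎

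### A.4 Proof of Theorem 4.2

The noise will consist of $M+2$ narrow clusters. A convex deviation divides its subgradient among them almost independently of their widths, so some cluster receives a share of order at most $1/M$ of the squared norm. We make that cluster much narrower than the others.

For (i), let $M=\lfloor\frac12\log_2(n/d)\rfloor$. For (ii), let $M$ be a large absolute constant. Since $n\ge Cd$, in both cases $M$ is as large as needed and $2^M\le\sqrt{n/d}$.

Put $\pi_j=2^{-j-1}$ for $0\le j\le M$, and $\pi_{M+1}=\pi_M$. Draw independent labels $k_1,\dots,k_n$ with these probabilities. *Cluster* $j$ is the set $\{i\mid k_i=j\}$, and $n_j$ is its size. Call the labels *typical* if $n\pi_j/2\le n_j\le2n\pi_j$ for all $j$. Since $n\pi_j\ge\sqrt n/2$, this has probability at least $0.95$.

*Step 1: the centers.* For centers $b_0<\dots<b_{M+1}$, write $\mathbf b=(b_{k_i})_i\in\mathbb R^n$. There are finitely many label vectors. By Definition 2.1 and (F3), we can fix the centers so that, for all typical labels, $\mathcal D(\mathbf b)$ is positive and is differentiable as a function of $(b_0,\dots,b_{M+1})$ at this point.

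Then all elements of $\partial\mathcal D(\mathbf b)$ have the same orthogonal projection $\mu$ onto the vectors that are constant on clusters. Put $S=\|\mu\|$. It is positive because $\langle\mu,\mathbf b\rangle\ge\mathcal D(\mathbf b)>0$.

By (F3), choose $\epsilon>0$, smaller than a quarter of every gap between centers, such that for all typical labels
$$
\|z-\mathbf b\|_\infty\le2\epsilon,\quad\psi\in\partial\mathcal D(z)\quad\Longrightarrow\quad\operatorname{dist}\big(\psi,\partial\mathcal D(\mathbf b)\big)\le S/n. \tag{8}
$$

Call a cluster *active* if some element of $\partial\mathcal D(\mathbf b)$ is nonconstant on it. In case (ii), we can ensure that at most four clusters are active.

- For $\mathcal D_\alpha$, formula (3) holds with $h(u)=\min\{u,1-u,\tau\}$, and the scores have at most four nonzero increments.
- For an expected loss, every subgradient satisfies $n\psi_i\in\partial\ell(b_{k_i}-b^*)$, where $b^*$ is a fixed optimal intercept. The kinks of $\ell$ are countable. We choose the centers so that, in addition, no difference of distinct centers is a difference of kinks. Then at most one cluster is active.

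*Step 2: the noise law.* For typical labels, at most $M/20$ indices $J\in\{1,\dots,M\}$ violate
$$
\sum_{i:\,|k_i-J|\le1}\mu_i^2\le60S^2/M. \tag{9}
$$
By averaging, there is a deterministic $J$ such that, with probability at least $0.85$, the labels are typical, (9) holds, and in case (ii) cluster $J$ is not active. Call such labels *good*.

Let $\zeta_i$ be independent with density $\beta(z)=\frac{15}{16}(1-z^2)^2$ on $[-1,1]$. For small $\eta>0$, define
$$
\xi_i=b_{k_i}+\epsilon\zeta_i\quad(k_i\ne J),\qquad\xi_i=b_J+\eta\zeta_i\quad(k_i=J).
$$
Their common density $f$ has a Lipschitz square root. Each conditional density $f_j$ is an affine image of $\beta$, of one half of $\beta$, or of a block of the log-concave density $\beta$. Hence $f\in\mathfrak F_{\gamma_0}$ for an absolute constant $\gamma_0$.

In case (i), put $r=c_1\sqrt{Md/(n\pi_J)}\le1$ with a small constant $c_1$. In case (ii), put $r=1$.

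*Step 3: the pull of the other clusters.* Condition on good labels. Let $z^0$ be the vector $\xi$ at $\eta=0$. Almost surely, $\mathcal D$ is differentiable at $z^0$ as a function of the coordinates outside cluster $J$. Let $\psi^0$ be this partial gradient. It is independent of $\mathbf X$, and (8) and (9) give $\|\psi^0\|\ge S/2$.

Therefore, the conditionally Gaussian vector $W=\sum_{k_i\ne J}\psi_i^0X_i$ satisfies
$$
\|W\|\ge c_2S\sqrt d \tag{10}
$$
with probability at least $0.9$. For $i$ in cluster $J$, put $g_i=\langle X_i,W\rangle/\|W\|$. Note that $W$ is independent of the data in that cluster.

Fix an outcome. Suppose that, along a sequence $\eta\to0$, problem (2) has solutions $w^*+v$ with $\|v\|\le\eta r$. Then there are $\psi\in\partial\mathcal D(\xi-\mathbf Xv)$ with $\mathbf X^\top\psi=0$. The residuals converge to $z^0$. By (F3), the coordinates of $\psi$ outside cluster $J$ converge to $\psi^0$. Consequently,
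$$
\Big|\sum_{k_i=J}g_i\psi_i\Big|\longrightarrow\|W\|. \tag{11}
$$

*Step 4: cluster $J$ cannot balance this pull.* Consider case (i). For small $\eta$, the residuals of different clusters are ordered like their centers. By (F4), each $\psi_i$ in cluster $J$ lies between the averages of $\psi$ over clusters $J-1$ and $J+1$. Using (8), (9), and $n_{J\pm1}\ge n_J/8$, we obtain
$$
|\psi_i|\le\Psi:=26S/\sqrt{Mn_J}.
$$
Define
$$
T=\sup_{\|v'\|\le2r,\ \tau\in\mathbb R}\Big|\sum_{k_i=J}g_i\,1\{\zeta_i-\langle X_i,v'\rangle>\tau\}\Big| .
$$

Within cluster $J$, every set $\{i\mid\psi_i>s\}$ is one of the sets in this supremum. Without tied residuals, this follows from (F4) with $v'=v/\eta$. Ties cause no difficulty: the points $(X_i,\zeta_i)$ are almost surely in general position, so a small perturbation of a hyperplane places the points lying on it on prescribed sides. Writing $\psi_i=-\Psi+\int_{-\Psi}^\Psi1\{\psi_i>s\}\,ds$ bounds the sum in (11) by $3\Psi T$.

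Since $\beta\le1$, Gaussian integration by parts bounds the absolute mean of each summand in $T$ by $2r$. By (F2) and Markov's inequality, $T\le C(\sqrt{n_Jd}+n_Jr)$ with probability at least $0.9$. On this event,
$$
\Big|\sum_{k_i=J}g_i\psi_i\Big|\le CS\sqrt d\,\big(M^{-1/2}+c_1\big). \tag{12}
$$

In case (ii), the restrictions of $\psi$ and $\mu$ to cluster $J$ differ by at most $S/n$ in norm. The sum in (11) is therefore at most $|\sum_{k_i=J}g_i\mu_i|+\|g\|S/n$. By (9), this is at most $CS/\sqrt M$ with probability at least $0.9$, so (12) holds again.

For large $M$ and small $c_1$, statements (10)–(12) are incompatible. The events used do not depend on $\eta$ and have joint probability at least $0.65$. By Fatou's lemma, for all sufficiently small $\eta$, with probability at least $1/2$, no solution lies within $\eta r$ of $w^*$.

*Step 5: the modulus.* We have $H_\beta^2(s)\ge c\min\{s^2,1\}$. For $\eta r\le\rho\le2\eta$, restricting the integral to a neighborhood of $b_J$ gives
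$$
H_f^2(\rho)\ge\pi_JH_\beta^2(\rho/\eta)\ge c\pi_Jr^2 .
$$
For $\rho>2\eta$, the interval $[b_J-\eta,b_J+\eta]$ has probability $\pi_J$ under $f$ and at most $2\eta/\epsilon$ under its translate. Thus $H_f^2(\rho)\ge\pi_J/8$ for small $\eta$.

It follows that $\omega_f(c\pi_Jr^2)\le\eta r$. Finally, $\pi_Jr^2=c_1^2Md/n$ in case (i), and $\pi_Jr^2\ge2^{-M-1}$ in case (ii). ∎

### A.5 Proof of Theorem 4.3

Let $M=\lfloor c_0\log n/\log\log n\rfloor$ and put
$$
B=M^4,\qquad s_i=B^{-4i},\qquad\lambda=B^{-2m-2}\ \text{ with } m=M .
$$
Choose the absolute constant $c_0$ so small that $\lambda\ge n^{-1/20}$. Throughout, $n$ is large.

*Step 1: a family of quantile functions.* Put $e_\sigma(u)=-\sqrt\sigma/(u+\sigma)$ and
$$
\Sigma=\{s_1,\dots,s_M\}\cup\{s_0/B,\dots,s_M/B\}.
$$
For $1\le j\le M$, define on $(0,1)$
$$
q_0(u)=\lambda\log u-\log(1-u)+\sum_{\sigma\in\Sigma}\sigma e_\sigma(u),\qquad
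q_j=q_0+s_j\Big(-e_{s_j}+\frac{100}M\sum_{i\ne j}e_{s_i}\Big),
$$
where $i$ ranges over $1,\dots,M$. Each $q_j$ is the quantile function of a smooth positive density $f$ on $\mathbb R$. Write $I=1/q_j'=f\circ q_j$.

The derivative $q_j'$ is a positive combination of $1/u$, $1/(1-u)$, and terms $(u+\sigma)^{-2}$. It therefore equals $\sum_kg_k^{-2}$ with positive concave functions $g_k$. Hence $\sqrt I=(\sum_kg_k^{-2})^{-1/2}$ is concave, and $f\in\mathfrak U$ by (5).

With $\bar u=\min\{u,1-u\}$, termwise differentiation gives
$$
I\le\min\{u/\lambda,\,1-u\},\qquad|I'|\le2I/\bar u,\qquad|I''|\le14I/\bar u^2. \tag{13}
$$

*Step 2: the information is concentrated near $s_j$.* We have $\sqrt u\,\sigma e_\sigma'(u)=\Lambda(u/\sigma)$, where $\Lambda(x)=\sqrt x/(1+x)^2$ lies between $\frac14\min\{x^{1/2},x^{-3/2}\}$ and $\min\{x^{1/2},x^{-3/2}\}$.

In $q_j$ the term with $\sigma=s_j$ is absent. Its neighbors in $\Sigma$ are the endpoints of $A=[s_j/B,\,s_jB^3]$. These two terms give
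$$
I(u)\le4B^{3/2}\sqrt{s_j}\,\min\{1,u^2/s_j^2\}\qquad\text{on }A. \tag{14}
$$

On $[s_j,2s_j]$, the remaining terms of $q_0$ contribute at most $CB^{-3/2}$ to $\sqrt u\,q_j'$. The added term with index $i$ contributes at most $CB^{-2|i-j|}$. Thus
$$
I\ge cB^{3/2}\sqrt{s_j}\qquad\text{on }[s_j,2s_j]. \tag{15}
$$

Outside $A'=[2s_j/B,\,s_jB^3/2]$, we claim that
$$
I(u)\le CB^{9/8}\sqrt u. \tag{16}
$$
On $A\setminus A'$, the point $u$ is within a factor two of an endpoint of $A$, which suffices. Between any other consecutive points $\sigma'<\sigma$ of $(\Sigma\setminus\{s_j\})\cup\{1\}$, we have $\sigma/\sigma'\le B^3$, and so
$$
\max\{(u/\sigma)^{1/2},(\sigma'/u)^{3/2}\}\ge B^{-9/8}.
$$
Here the term $-\log(1-u)$ supplies the bound for $\sigma=1$. For $u\le s_M/B$, we have $\sqrt u\,q_j'\ge\frac14\sqrt{uB/s_M}+\lambda/\sqrt u\ge B^{-3/4}$. This proves (16).

Choose a smooth cutoff $0\le\chi\le1$, supported in $A$ and equal to one on $A'$, with $|\chi'|\le C/u$ and $|\chi''|\le C/u^2$. Split the score as
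$$
-I'=-(\chi I)'+R .
$$
By (13) and (14), $|(\chi I)''|\le CB^{3/2}e_{s_j}'$. Hence
$$
CB^{3/2}e_{s_j}+(\chi I)'\quad\text{is nondecreasing}. \tag{17}
$$
The remainder $R$ vanishes on $A'$ and is bounded by $CI/\bar u$. Use (16) on $[\lambda^2,1/2]$ and (13) elsewhere to obtain
$$
\int_0^1R^2\le CB^{9/4}\log(1/\lambda)\le B^3/M. \tag{18}
$$

*Step 3: convexity limits the correlation with the score.* Let $U$ be a vector of $n$ independent uniform variables, and apply functions to it coordinatewise. Put $z_j=q_j(U)$ and $\psi_j=\nabla\mathcal D(z_j)$ for $0\le j\le M$. The gradients exist almost surely.

Replacing $\mathcal D$ by $z\mapsto\mathcal D(az)$ with $a$ large only changes the unit of measurement. We may therefore assume that $\mathcal D(z_j)>0$, and hence $\psi_j\ne0$, with probability at least $0.99$ for each $j$.

By (F4) and Chebyshev's sum inequality, $\langle\psi_j,g(U)\rangle\ge0$ for every nondecreasing function $g$. In particular, $y_i=\langle\psi_0,e_{s_i}(U)\rangle\ge0$. Thus, at most $M/50$ indices $j$ violate
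$$
y_j\le\frac{100}M\sum_{i\ne j}y_i .
$$
Fix a deterministic $j$ for which this inequality has probability at least $0.98$. The inequality says that $\langle\psi_0,z_j-z_0\rangle\ge0$. The gradient of a convex function is monotone, so also $\langle\psi_j,z_j-z_0\rangle\ge0$. Consequently,
$$
\langle\psi_j,e_{s_j}(U)\rangle\le\frac{100}M\,\|\psi_j\|\,\Big\|\sum_{i\ne j}e_{s_i}(U)\Big\|. \tag{19}
$$

We have $\int_0^1e_\sigma^2\le1$ and $\int_0^1e_\sigma e_{\sigma'}\le\sqrt{\sigma\sigma'}\log(\sigma/\sigma')/(\sigma-\sigma')$. Therefore $\int_0^1(\sum_{i\ne j}e_{s_i})^2\le CM$. Combining (17)–(19) with Markov's inequality, we find that, with probability at least $0.95$,
$$
\psi_j\ne0\qquad\text{and}\qquad\langle\psi_j,-I'(U)\rangle\le CB^{3/2}\sqrt{n/M}\,\|\psi_j\|. \tag{20}
$$

*Step 4: the estimation error.* Let $f$ correspond to this $j$. Put $\varsigma=-f'/f$ and $\rho=c_1B^{-3/2}\sqrt{M/n}$ with $c_1$ small. If (2) has a solution within $\rho$ of $w^*$, the convex function $v\mapsto\mathcal D(\xi+v\mathbf X)$ has nonnegative derivative at $2\rho$. That is, almost surely on this event,
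$$
\langle\nabla\mathcal D(z),\mathbf X\rangle\ge0,\qquad z=\xi+2\rho\mathbf X. \tag{21}
$$

Each coordinate pair of $(z,\mathbf X)$ has density $f(z-2\rho x)\phi(x)$, where $\phi$ is the standard normal density. Compare it with the density $f(z)\phi(x-2\rho\varsigma(z))$. By (13), $|\varsigma|\le2/\lambda$ and $|\varsigma'|\le14/\lambda^2$. Taylor's formula bounds the absolute logarithm of the ratio of the two densities by $C(\rho/\lambda)^2(1+x^2)$. Their squared Hellinger distance is thus at most $C(\rho/\lambda)^4=o(1/n)$. The two product laws are therefore at total variation distance $o(1)$.

Under the second law, $z$ is distributed as $q_j(U)$. Given $z$, the vector $\mathbf X$ is Gaussian with mean $2\rho\varsigma(z)=-2\rho I'(U)$ and identity covariance. On the event (20), the inner product in (21), divided by $\|\nabla\mathcal D(z)\|$, is normal with variance one and mean at most $2Cc_1$.

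For small $c_1$, inequality (21) fails with probability at least $0.4$ under the second law. Hence it fails with probability at least $1/3$ under the true law.

*Step 5: the modulus.* By (15), for every $\rho'\ge\rho$,
$$
F\big(q_j(s_j)+\rho'\big)\ge s_j+\min\{s_j,\ cB^{3/2}\sqrt{s_j}\,\rho\}.
$$
Compare the probabilities of the half-line $(-\infty,q_j(s_j)]$ under $f$ and its translate. Since $s_j\ge\lambda^2\ge n^{-1/10}$, we get
$$
H_f^2(\rho')\ge c\min\{s_j,B^3\rho^2\}=c\,c_1^2M/n .
$$
Thus $\omega_f(cM/n)\le\rho$ for a sufficiently small absolute constant $c$, which completes the proof. ∎
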